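# A Short Proof of the Guarantee for Estimating Covariances between Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Long, Song and Honorio (2026) estimate the covariance matrix of latent variables by applying sparse principal component analysis to blocks of noisy observations. Their main theorem bounds the entrywise error, and its proof relies on exact support recovery for a semidefinite program. We prove the bound for the same estimator and the same penalty without recovering any support. The only outside result needed is the scalar Bernstein inequality. The resulting rate is sharper, because the sparsity no longer multiplies the term that depends on the number of latent variables. We also identify two degenerate situations in which the printed statement is false, and our theorem gives the corrected statement in both.

## 1 INTRODUCTION

Dependence between unobserved quantities often has to be inferred from high-dimensional proxies. Long, Song and Honorio (2026), hereafter LSH, study $p$ latent variables. The $i$-th is seen through a noisy vector of dimension $q_i$ with an $s$-sparse loading. Put $Q=\sum_iq_i$ and $t=\log(Q/\delta)$. Their Theorem 2 states that, from $n$ samples and with probability at least $1-\delta$,

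$$
\|\hat F\hat\Sigma\hat F-\Sigma\|_\infty\le O\left(\frac{s\sqrt t+s^{3/2}\sqrt{\max_i\log q_i}}{\sqrt n}+\min(\sqrt\xi,\xi)\right).\tag{1}
$$

Here $\xi=(s+\log(p/\delta))/n$, and $\hat F$ is a diagonal matrix of signs.

The only earlier proof we know is the original one. It combines five lemmas with spectral-norm concentration and with two results of Lei and Vu (2015): a Frobenius error bound and a support recovery theorem. The latter rests on a primal–dual witness, subspace perturbation bounds and a separate uniqueness argument. It also needs a minimum signal condition that the LSH model does not impose.

**Contributions.** First, we prove (1) from one concentration bound and the optimality of the estimated loadings. The idea is to measure sampling error in a norm whose square, on the unit sphere, is a constant plus half the penalty. The penalty then absorbs the error. Second, for $n\ge t$ the same proof gives the smaller bound

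$$O\left(\sqrt{t/n}+s\sqrt{\max_i\log q_i/n}\right).$$

Third, we correct (1) for supports of size one and for very small samples.

The tools are classical. Our concentration lemma uses Maurey's empirical method (Pisier, 1981). It is a bilinear relative of the transfer principle of Oliveira (2013, Lemma 5.1) and of a deviation bound of Loh and Wainwright (2012). Comparing the objective at the estimate and at the truth is standard in sparse PCA (Vu and Lei, 2012; Vu et al., 2013). What we add is that these tools, with a first-order condition, control the whole LSH estimator.

## 2 NOTATION

For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, $\|\cdot\|_{\mathcal F}$ is the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. We write $\lambda_1(A)$ for the largest eigenvalue, $A_{SS}$ for a principal submatrix, and $e_l$ for a coordinate vector. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$.

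As in LSH, $O(\cdot)$ hides the sub-Gaussian parameter, an upper bound on the variances, a lower bound on the latent variances, and the constant in the penalty.

## 3 MAIN RESULTS

We recall the model and the estimator, state three lemmas, and deduce the theorem. The lemmas are proved in Appendices B.1–B.3. Those proofs and this section form the complete argument.

### 3.1 Generative Model

**Definition 1 (LSH).** For $i=1,\dots,p$, we observe

$$x_i=c_iz_i+\epsilon_i\in\mathbb R^{q_i},\qquad q_i\ge2,$$

where $c_i$ is a unit vector whose support $J_i$ has at most $s$ elements. The latent vector $z$ is centered, with covariance $\Sigma$ and $\Sigma_{ii}>0$. The noise vectors are centered, independent of each other and of $z$, and have covariances $\sigma_i^2I$. The variables $z_i/\sqrt{\Sigma_{ii}}$ and $u^T\epsilon_i/\sigma_i$, for unit $u$, are sub-Gaussian with parameter $\gamma$.

Since $s$ is only an upper bound, we take $s\ge2$.

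### 3.2 Population Properties

Expanding the product gives

$$M_{ij}:=\mathbb E[x_ix_j^T]=\Sigma_{ij}c_ic_j^T+1[i=j]\,\sigma_i^2I.\tag{2}$$

By the triangle inequality, $\|u^Tx_i\|_{\psi_2}\le b\|u\|_2$, where $b$ is an absolute multiple of $\gamma\max_i(\sqrt{\Sigma_{ii}}+\sigma_i)$.

### 3.3 Empirical Estimator

From $n$ independent samples, form $\hat M_{ij}=\frac1n\sum_kx_i^{(k)}(x_j^{(k)})^T$. LSH solve the program of d'Aspremont et al. (2007),

$$\max_{H\succeq0,\ \operatorname{tr}H=1}\ \langle\hat M_{ii},H\rangle-\rho_i\|H\|_1,\tag{3}$$

with $\rho_i=K\sqrt{(\log q_i)/n}$ for a sufficiently large constant $K$. They define $\hat c_i$ by writing the solution as $\hat c_i\hat c_i^T$. Since $uu^T$ is feasible for every unit $u$, their vector satisfies

$$\hat c_i\in\arg\max_{\|u\|_2=1}f_i(u),\qquad f_i(u)=u^T\hat M_{ii}u-\rho_i\|u\|_1^2.\tag{4}$$

This is the only property of $\hat c_i$ that we use. A maximizer in (4) always exists, and our theorem covers every one. Section 4 addresses the existence of the rank-one factorization.

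The remaining estimators are

$$
\begin{gathered}
\hat\phi_i=\hat c_i^T\hat M_{ii}\hat c_i,\qquad
\hat\sigma_i^2=\lambda_1\big((\hat M_{ii}-\hat\phi_i\hat c_i\hat c_i^T)_{S_iS_i}\big),\\
\hat\Sigma_{ij}=\hat c_i^T\hat M_{ij}\hat c_j-1[i=j]\,\hat\sigma_i^2.
\end{gathered}\tag{5}
$$

LSH take $S_i=J_i$. We allow any index set with $2\le|S_i|\le s$, even a data-dependent one, so the true support need not be known. If $|J_i|=1$, the choice $S_i=J_i$ is inconsistent (Appendix A), and adding any second index repairs it.

Finally, let $a_i=|\hat c_i^Tc_i|$. Let $\hat F_{ii}$ be the sign of $\hat c_i^Tc_i$, taken to be $+1$ at zero.

### 3.4 Provable Guarantees

Write $E_{ij}=\hat M_{ij}-M_{ij}$. A product of two sub-Gaussian variables is sub-exponential. Bernstein's inequality (see Liaw et al., 2016, eq. (4.3) and Theorem 4.2) therefore gives, for fixed $u,v$ and $y>0$,

$$
\mathbb P\big(|u^TE_{ij}v|>r(y)\|u\|_2\|v\|_2\big)\le2e^{-10y},\qquad r(y)=L\left(\sqrt{\frac yn}+\frac yn\right),\tag{6}
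$$

where $L$ is an absolute multiple of $b^2$.

Call the penalties *admissible* if $\rho_i\ge2r(\log q_i)$ for all $i$. The LSH penalties are admissible when $K\ge4L$ and $n\ge\max_i\log q_i$. Define norms $N_i$ and an error level $\Delta$ by

$$N_i(u)^2=\tau\|u\|_2^2+\frac{\rho_i}2\|u\|_1^2,\qquad \tau=r(t),\qquad\Delta=\tau+\frac s2\max_i\rho_i.$$

Every $s$-sparse unit vector satisfies $N_i(u)^2\le\Delta$.

The first lemma holds for all vectors at once, so it applies to the estimated loadings whatever their supports are.

**Lemma 1.** *With probability at least $1-\delta$, for all $i,j,u,v$ and all admissible penalties,*

$$|u^TE_{ij}v|\le N_i(u)N_j(v)\qquad\text{and}\qquad\|E_{ij}\|_\infty\le\tau.$$

The rest of the argument is deterministic. We work on this event, with admissible penalties. The next lemma compares $\hat c_i$ first with $c_i$ and then with nearby vectors.

**Lemma 2.** *Every maximizer in (4) satisfies:*

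1. $\Sigma_{ii}(1-a_i^2)+N_i(\hat c_i)^2\le3\Delta$.
2. $|w^T\hat M_{ii}\hat c_i|\le2N_i(w)N_i(\hat c_i)$ *for all* $w\perp\hat c_i$.

These two facts also control the noise estimate.

**Lemma 3.** *For every $i$, we have $|\hat\sigma_i^2-\sigma_i^2|\le31\Delta$.*

**Theorem 1.** *Assume Definition 1, let $n\ge1$ and $0<\delta<1$, and put $\kappa=\max_{i,j}\sqrt{\Sigma_{jj}/\Sigma_{ii}}$. With probability at least $1-\delta$, simultaneously for all admissible penalties and all estimators (4)–(5),*

$$\|\hat F\hat\Sigma\hat F-\Sigma\|_\infty\le(34+3\kappa)\Delta.$$

*In particular, with the LSH penalties and $n\ge\max_i\log q_i$, the error is*

$$O\left(\sqrt{\frac tn}+\frac tn+s\sqrt{\frac{\max_i\log q_i}n}\right).\tag{7}$$

*Proof.* By (2) and (5),

$$
\hat F_{ii}\hat\Sigma_{ij}\hat F_{jj}-\Sigma_{ij}
=\hat F_{ii}\hat F_{jj}\,\hat c_i^TE_{ij}\hat c_j-\Sigma_{ij}(1-a_ia_j)+1[i=j](\sigma_i^2-\hat\sigma_i^2).
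$$

In absolute value, the first term is at most $3\Delta$ by Lemmas 1 and 2. The last is at most $31\Delta$ by Lemma 3. For the middle term, assume by symmetry that $a_i\le a_j$. Since $|\Sigma_{ij}|\le\sqrt{\Sigma_{ii}\Sigma_{jj}}\le\kappa\Sigma_{ii}$, Lemma 2 bounds it by $\kappa\Sigma_{ii}(1-a_i^2)\le3\kappa\Delta$. ∎

If $t\le s^2n$, each term of (7) is at most $s\sqrt{t/n}$, which is the first term of (1). **Thus (1) holds whenever $n\ge\max(t/s^2,\max_i\log q_i)$.** This range includes every $n\ge t$. The original proof already needs $n\gtrsim t$, through the range of validity of the tail bound in its Lemma 6. Appendix A shows that neither of our two lower bounds on $n$ can be dropped from (1).

## 4 APPLICATION: COMPUTING THE ESTIMATOR BY SEMIDEFINITE PROGRAMMING

LSH obtain the factorization $\hat c_i\hat c_i^T$ from Lei and Vu (2015). That use of their theorem can also be replaced by a direct argument, given in Appendix B.4.

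**Proposition 1.** *If $\|E_{ii}\|_\infty<\rho_i\le\Sigma_{ii}/(4s)$, then every solution of (3) has rank one.*

The upper bound on $\rho_i$ is weaker than condition (7) of Lei and Vu. For a fixed admissible penalty, (6) shows that the lower bound fails with probability at most $2q_i^{-8}$. Their Theorem 2 has failure probability $2q_i^{-2}$.

Neither probability can be summed over arbitrarily many blocks, and LSH do not define $\hat c_i$ when the solution has higher rank. Because Theorem 1 is uniform in the penalties, the definition is easy to complete.

**Corollary 1.** *In each block, solve (3) with the LSH penalty. If the solution does not have rank one, double that penalty and repeat. Suppose $n\ge Cs^2t$ for a sufficiently large constant $C$. With probability at least $1-\delta$, the procedure stops in every block and its output satisfies (1).*

*Proof.* Work on the event of Lemma 1. The first penalty in the doubling sequence that exceeds $\tau$ is $O(\sqrt{t/n})$, hence at most $\Sigma_{ii}/(4s)$. By Proposition 1, the procedure stops there or earlier. Theorem 1 applies with $\Delta=O(s\sqrt{t/n})$. ∎

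This procedure returns the LSH estimator whenever that estimator is defined. Its sample size condition is already needed for the right side of (1) to be small. Another way to complete the definition is to keep the penalty and take a leading eigenvector. Appendix C proves (7) for that variant.

## 5 CONCLUDING REMARKS

The latent covariance guarantee follows from scalar concentration and two optimality inequalities. It needs neither support recovery nor a lower bound on the nonzero loadings. The precision matrix application of LSH uses their main theorem only as an entrywise error bound, so Theorem 1 can take its place there. We have not determined whether the factor $s$ in (7) is optimal for this estimator.

# Supplementary Material

## A Necessity of the Side Conditions

Both examples are Gaussian, with $p=1$, $\Sigma_{11}=\sigma_1^2=1$, $S_1=J_1$ and the LSH penalty.

**Supports of size one.** Let $c_1=(1,0)^T$ and $n\to\infty$. Then $\hat M_{11}\to\operatorname{diag}(2,1)$ almost surely, and $\rho_1\to0$. Hence $\hat c_1\hat c_1^T\to c_1c_1^T$, $\hat\phi_1\to2$ and $\hat\sigma_1^2\to0$. So $\hat\Sigma_{11}\to2\ne\Sigma_{11}$, although the right side of (1) tends to zero.

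**Very small samples.** Let $n=1$, $s=2$, $q_1\ge3$ and $c_1=(e_1+e_2)/\sqrt2$. Call the single observation $y$. Testing coordinate vectors in (4) gives $\hat\phi_1\ge\|y\|_\infty^2-\rho_1$, while $\hat\sigma_1^2\le y_1^2+y_2^2$. Therefore

$$\hat\Sigma_{11}\ge\max_{l\ge3}y_l^2-K\sqrt{\log q_1}-y_1^2-y_2^2.$$

The $y_l$ with $l\ge3$ are independent standard normals, independent of $(y_1,y_2)$. Let $\delta\to0$ with $q_1$ fixed, or $q_1\to\infty$ with $\delta$ fixed. In either case the error is at least a constant times $t$ with probability greater than $\delta$, whereas (1) asserts $O(\sqrt t)$. The same argument works for any fixed $n$ and $s$.

## B Proofs

We drop the block index when only one block is involved, except in $\Sigma_{ii}$.

### B.1 Proof of Lemma 1

Let $d_i=\lceil t/\log q_i\rceil$, which is at most $2t/\log q_i$. Let $D_i$ be the set of averages of $d_i$ signed coordinate vectors of $\mathbb R^{q_i}$, with repetition allowed. Then $|D_i|\le(2q_i)^{d_i}\le e^{4t}$. By (6) and a union bound,

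$$|u^TE_{ij}v|\le\tau\|u\|_2\|v\|_2\qquad\text{for all }i,j,\ u\in D_i,\ v\in D_j,\tag{8}$$

except with probability $2p^2e^{-2t}\le\delta$. Since $e_l\in D_i$, this gives $\|E_{ij}\|_\infty\le\tau$.

Now take any nonzero $u\in\mathbb R^{q_i}$. Let $U$ be the average of $d_i$ independent vectors, each equal to $\|u\|_1\operatorname{sign}(u_l)e_l$ with probability $|u_l|/\|u\|_1$. Then $U$ is a multiple of an element of $D_i$, and

$$\mathbb EU=u,\qquad\mathbb E\|U\|_2^2\le\|u\|_2^2+\|u\|_1^2/d_i.$$

Since $\tau/d_i\le r(t/d_i)\le r(\log q_i)\le\rho_i/2$, we get $\tau\,\mathbb E\|U\|_2^2\le N_i(u)^2$. Construct $V$ from $v$ in the same way, independently of $U$. With the data held fixed, (8) gives

$$|u^TE_{ij}v|=|\mathbb E\,U^TE_{ij}V|\le\tau\,\mathbb E\|U\|_2\,\mathbb E\|V\|_2\le N_i(u)N_j(v).\qquad∎$$

### B.2 Proof of Lemma 2

For unit $u$, equation (2) and the definition of $N$ give

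$$f(u)=\sigma^2+2\tau+\Sigma_{ii}(u^Tc)^2+u^TEu-2N(u)^2.$$

Since $f(\hat c)\ge f(c)$ and $|u^TEu|\le N(u)^2$,

$$\Sigma_{ii}a^2-N(\hat c)^2\ge\Sigma_{ii}-3N(c)^2\ge\Sigma_{ii}-3\Delta.$$

This is claim 1.

For claim 2, let $w\perp\hat c$. The function $f$ is homogeneous of degree two, so $f(\hat c+hw)\le(1+h^2\|w\|_2^2)f(\hat c)$. Expanding, and using $\|\hat c+hw\|_1\le\|\hat c\|_1+|h|\|w\|_1$, we obtain

$$2h\,w^T\hat M\hat c\le2|h|\rho\|w\|_1\|\hat c\|_1+O(h^2).$$

Letting $h\to0$ from both sides gives $|w^T\hat M\hat c|\le\rho\|w\|_1\|\hat c\|_1\le2N(w)N(\hat c)$. ∎

### B.3 Proof of Lemma 3

Write a unit vector $v$ supported on $S$ as $v=\alpha\hat c+w$, with $w\perp\hat c$. By (5), $\hat\sigma^2$ is the maximum over such $v$ of

$$v^T\hat Mv-\alpha^2\hat\phi=2\alpha\,w^T\hat M\hat c+\sigma^2\|w\|_2^2+\Sigma_{ii}(w^Tc)^2+w^TEw.$$

Since $|S|\ge2$, some such $v$ is orthogonal to $\hat c$. For that vector $\alpha=0$ and $w=v$, so $\hat\sigma^2\ge\sigma^2-N(v)^2\ge\sigma^2-\Delta$.

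For every such $v$, we have $N(w)\le N(v)+N(\hat c)\le(1+\sqrt3)\sqrt\Delta\le\sqrt{8\Delta}$. Also $(w^Tc)^2\le1-a^2$, because $w\perp\hat c$ and $\|w\|_2\le1$. By Lemmas 1 and 2, the four terms are at most $4\sqrt{24}\,\Delta$, $\sigma^2$, $3\Delta$ and $8\Delta$. Their sum is at most $\sigma^2+31\Delta$. ∎

### B.4 Proof of Proposition 1

The first step parallels the thresholding rule of Mazumder and Hastie (2012) for the graphical lasso. The last uses a standard criterion for rank one (Zhang et al., 2010, Section 2.1).

Let $\hat H$ solve (3). At an off-diagonal position outside $J\times J$, we have $|\hat M_{lm}|=|E_{lm}|<\rho$. Erasing all such entries of $\hat H$ preserves feasibility, and it strictly increases the objective unless they are already zero. Hence they are zero.

So $\hat H$ is a convex combination of a feasible matrix supported on $J\times J$ and the matrices $e_le_l^T$ with $l\notin J$. Its objective value is the same combination of their values. Each such $e_le_l^T$ has value below $\sigma^2$, while $cc^T$ has value at least $\sigma^2+\Sigma_{ii}-2s\rho>\sigma^2$. Thus $\hat H$ is supported on $J\times J$.

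By the subgradient optimality condition, there is a symmetric $Z$ with $\|Z\|_\infty\le1$ such that

$$\hat H\text{ maximizes }\langle\hat M-\rho Z,H\rangle\text{ over }H\succeq0,\ \operatorname{tr}H=1.\tag{9}$$

The range of $\hat H_{JJ}$ therefore lies in the top eigenspace of $(\hat M-\rho Z)_{JJ}$. This matrix differs from $(\sigma^2I+\Sigma_{ii}cc^T)_{JJ}$ by less than $2s\rho\le\Sigma_{ii}/2$ in spectral norm. By Weyl's inequality its top eigenvalue is simple, so $\hat H$ has rank one. ∎

## C Additional Result: Leading Eigenvectors

This appendix treats a variant that LSH do not define. Nothing above depends on it.

**Proposition 2.** *Use the LSH penalties, and let $\hat c_i$ be a unit leading eigenvector of any solution of (3). If $K$ and then $C$ are sufficiently large constants and $n\ge Cs^2t$, the bound (7) holds with probability at least $1-\delta$.*

We use two further standard results.

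* **Talagrand's comparison** (Liaw et al., 2016, Theorem 4.1). Suppose $\|\langle X,W\rangle\|_{\psi_2}\le b\|W\|_{\mathcal F}$ for all $W$. Let $T\ni0$ be bounded and let $G$ be standard Gaussian. With probability at least $1-e^{-y}$, the supremum $\sup_{W\in T}\langle X,W\rangle$ is at most an absolute multiple of $b\,(\mathbb E\sup_{W\in T}\langle G,W\rangle+\sqrt y\operatorname{diam}T)$.
* **Bounded differences** (McDiarmid, 1989). If changing one of $n$ independent inputs changes $Y$ by at most $B/n$, then $\mathbb P(Y>\mathbb EY+1)\le e^{-2n/B^2}$.

*Proof.* **Step 1: a bound for matrices of any rank.** Fix a block and $\theta\in(0,1)$. Put $\eta=\sqrt{(\log q)/n}\le1$ and

$$\mathcal H=\{H\succeq0:\theta\operatorname{tr}H+\eta\|H\|_1\le1\}.$$

Choose $\beta\in(0,\theta)$ with $\beta\log(e/\beta)\le\theta$. Let $n_0=\lfloor\beta n\rfloor$, which is at least $\beta n/2$ when $C$ is large. The constants $C_1,C_2$ below depend only on $b$.

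Let $T=\{UH^{1/2}:U\in\mathbb R^{n_0\times q},\ \|U\|_{\mathcal F}\le1,\ H\in\mathcal H\}$. Then $\operatorname{diam}T\le2/\sqrt\theta$ and $\sup_T\langle X,W\rangle^2=\sup_{\mathcal H}\langle X^TX,H\rangle$. Integrating Bernstein's inequality after a union bound over entries gives $\mathbb E\|E\|_\infty=O(\eta)$ and $\mathbb E\|G^TG-n_0I\|_\infty=O(n\eta)$. Hence

$$\mathbb E\sup_T\langle G,W\rangle^2\le n_0/\theta+O(n)=O(n),$$

uniformly in $\theta$.

Apply the comparison, with $y=2\theta n$, to each matrix $X$ whose rows are $n_0$ of the samples. Its hypothesis holds with an absolute multiple of $b$, since the rows are independent and centered. There are $\binom n{n_0}\le e^{\theta n}$ such matrices. So, except with probability $e^{-\theta n}$, for every $H\in\mathcal H$ the $n_0$ largest of the numbers $y_k(H)=(x^{(k)})^THx^{(k)}$ sum to at most $C_1n$. Each remaining number is then at most $B=2C_1/\beta$. Consequently,

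$$\sup_{\mathcal H}\langle E,H\rangle\le C_1+Y,\qquad Y=\sup_{\mathcal H}\Big(\frac1n\sum_k\min(y_k(H),B)-\langle M,H\rangle\Big).$$

We have $Y\le\|E\|_\infty/\eta$, so $\mathbb EY=O(1)$. By bounded differences, $C_1+Y\le C_2$ except with probability $e^{-2n/B^2}$.

Take $\theta\le\min_i\Sigma_{ii}/(2C_2)$ and $K\ge\max(8C_2,4L)$. For large $C$, homogeneity and a union bound show that, with probability at least $1-\delta$, every block satisfies

$$\langle E,H\rangle\le\tfrac12\Sigma_{ii}\operatorname{tr}H+\tfrac18\rho\|H\|_1\qquad\text{for all }H\succeq0.\tag{10}$$

**Step 2: recovering Lemma 2.** Assume (10) and the event of Lemma 1. Write the solution as $\hat H=\lambda\hat c\hat c^T+H'$, with $\lambda=\lambda_1(\hat H)$ and $H'\succeq0$. Put $g=1-c^T\hat Hc$. Then $g\ge1-\lambda=\operatorname{tr}H'$ and $g\ge\lambda(1-a^2)$.

Evaluating the quadratic form of $\hat H$ at $\operatorname{sign}(\hat c)$ gives $\lambda\|\hat c\|_1^2\le\|\hat H\|_1$, so $\|H'\|_1\le2\|\hat H\|_1$. Apply Lemma 1 to $\hat c$ and (10) to $H'$:

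$$\langle E,\hat H\rangle\le\tau+\tfrac12\Sigma_{ii}g+\tfrac34\rho\|\hat H\|_1.$$

Comparing $\hat H$ with $cc^T$ in (3) gives $\Sigma_{ii}g+\rho\|\hat H\|_1\le\langle E,\hat H\rangle+\Delta+s\rho$. Together these yield

$$2\Sigma_{ii}g+\rho\|\hat H\|_1\le12\Delta.$$

For large $C$ we have $\Delta\le\Sigma_{ii}/12$, so $g\le1/2$ and $\lambda\ge1/2$. Claim 1 of Lemma 2 follows, with $13\Delta$ in place of $3\Delta$.

Condition (9) holds for every solution of (3), so $\hat c$ is an eigenvector of $\hat M-\rho Z$. For $w\perp\hat c$, this gives $|w^T\hat M\hat c|=\rho|w^TZ\hat c|\le2N(w)N(\hat c)$, which is claim 2.

The proofs of Lemma 3 and Theorem 1 now apply with larger constants. Replacing $\delta$ by $\delta/2$ completes the proof. ∎
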